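\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\zo}{\{0,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\QExt}{\mathrm{QExt}}
\newcommand{\nm}{\mathrm{nmExt}}
\newcommand{\Hide}{\mathrm{Hide}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\Hmin}{H_{\min}}
\newcommand{\pg}{p_{\mathrm{guess}}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\td}[1]{\left|#1\right|_{\mathrm{tr}}}
\newcommand{\ket}[1]{|#1\rangle}

\title{Two-Source Extractors Against Multi-Round Entangled Leakage,\\ at Polylogarithmic Min-Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

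\begin{document}
\maketitle

\begin{abstract}
Chung, Li and Wu showed how to extract randomness from independent sources after one round of entangled quantum leakage, and left open the case of several rounds. The published extractors for that case need the min-entropies of the two $n$-bit sources to add up to more than $n$.

We show that polylogarithmic min-entropy suffices. Our adversary makes $r$ visits to the sources and carries an arbitrary quantum register between them. We assume that after every visit each source has min-entropy $k$ given everything outside its own device, including the purification of the other source. We construct a strong two-source extractor with error $\eps$ for $k=\mathrm{poly}(r,\log(n/\eps))$, computable in time $\mathrm{poly}(n/\eps)$. We construct another for $k=\mathrm{polylog}(nr/\eps)$, computable in time quasi-polynomial in $nr/\eps$.

The second extractor lets each source leak the largest possible number of qubits, up to an additive polylogarithmic term, over any fixed schedule of rounds. It also gives a Boolean function for which, in every entanglement-assisted protocol, one of the two parties must by itself send $n/2-\mathrm{polylog}(n)$ qubits.
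\end{abstract}

\section{Introduction}

A two-source extractor turns two independent weak random sources into nearly uniform bits. In cryptography a source is often weak because an adversary has learned something about it, and the output must then look uniform to that adversary.

Classical leakage causes no difficulty, however many rounds it takes. Once the transcript is fixed, the sources are independent again. So the extractor of Chattopadhyay and Zuckerman~\cite{CZ19} works as long as each source keeps polylogarithmic min-entropy.

Quantum leakage has no transcript to fix. Kasher and Kempe~\cite{KK12} began its study for two sources. Chung, Li and Wu~\cite{CLW14} then introduced the \emph{general entangled} (GE) model, in which the adversary sends one share of an entangled state to each source and collects the replies. They showed that extraction in this model is essentially as easy as it is classically. Their proof postpones the leakage from one source until after the extraction. This is impossible if the reply of that source has already been fed to the other one. They noted that it is unclear whether extraction survives several rounds \cite[Section~3]{CLW14}, and their first open problem asks for a more general model that still admits extractors.

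Later work gave partial answers. The Markov model of~\cite{APS16} admits extractors for low entropy, but interaction destroys the Markov condition. Aggarwal, Boddu, Jain and Obremski~\cite{ABJO21} proved that the inner product withstands interactive quantum leakage when the two remaining entropies add up to more than $n$. Sandfuchs, Ferradini and Renner~\cite{SFR25} obtained the same threshold in a related model. We know of no earlier proof that extractors against interactive leakage exist for sublinear entropy, even non-explicit ones. The probabilistic method does not directly apply, since the adversary's dimension is unbounded.

\subsection{Sketch of Our Results}

Each source sits in its own box. In a \emph{visit}, the adversary's register interacts with one box, in a way controlled by the source inside. The boxes may keep quantum memory, and all three parties may start out entangled. The process has \emph{entropy $k$} if, at the start and after every visit, each source has min-entropy at least $k$ given everything outside its box. The other source is held in superposition for this purpose. An extractor is \emph{$Y$-strong} if its output is close to uniform given the adversary's register and the whole box of $Y$. Section~\ref{sec:model} has the formal definitions.

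Throughout, $n\ge2$, $r,m\ge1$, $0<\eps\le1/2$, and $C$ is a sufficiently large absolute constant.

\begin{theorem}[Few rounds]\label{thm:few}
There is a $Y$-strong extractor $\zo^n\times\zo^n\to\zo^m$ with error $\eps$ against $r$ visits at entropy
\[ k=\big(r\,m\log(n/\eps)\big)^C, \]
computable in time $\mathrm{poly}(n/\eps)$.
\end{theorem}

For polylogarithmically many visits this matches \cite{CZ19} up to the exponent $C$: polynomial time, polylogarithmic entropy and inverse polynomial error. Our second result improves the dependence on $r$ exponentially, at the cost of a longer running time.

\begin{theorem}[Many rounds]\label{thm:many}
There is a $Y$-strong extractor $\zo^n\times\zo^n\to\zo^m$ with error $\eps$ against $r$ visits at entropy
\[ k=\big(m\log(nr/\eps)\big)^C, \]
computable in time $2^k$.
\end{theorem}

Section~\ref{sec:app} derives three consequences.
\begin{itemize}
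\item If strongness is not needed, both extractors can output all but $O(\log(1/\eps))$ bits of the entropy of the process.
\item Suppose that the sources have min-entropies $k_1,k_2$ and leak $b_1,b_2$ qubits in total, over any fixed schedule of rounds. Then extraction is possible in quasi-polynomial time once $k_i-2b_i\ge\mathrm{polylog}(n/\eps)$ for $i=1,2$. By superdense coding, the factor two cannot be improved.
\item There is a Boolean function, computable in quasi-polynomial time, that two entangled parties cannot compute if \emph{each} of them sends at most $n/2-\mathrm{polylog}(n)$ qubits. The bounds for the inner product~\cite{CDNT98,NS06} concern the total communication, and that function can be computed with $n/4+O(1)$ qubits in each direction.
\end{itemize}

\subsection{Hiding the Rows of an Extractor}

The extractor of \cite{CZ19}, which builds on Li's work~\cite{Li15}, computes polynomially many short \emph{rows} from $(X,Y)$. Most rows are good, and any few good rows are jointly uniform up to a tiny error. A resilient function then combines the rows. The tiny error is essential, because the analysis sums over all small sets of rows.

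An interactive adversary can learn any one row cheaply, and can choose that row in superposition. It thereby causes an inverse polynomial error in every row, and we cannot identify a few affected rows to discard. Our remedy is to use each row only as a \emph{key} to a further function of $X$ and $Y$. This function stays secret even if the adversary spends its whole effort on that row. We give two such \emph{hiding functions}.

\paragraph{Alternating extraction.} The key starts a chain of seeded extractions that alternates between the sources and is too long for $r$ visits to follow. This is the idea behind the intrusion-resilient secret sharing of Dziembowski and Pietrzak~\cite{DP07}. The analysis uses Uhlmann's theorem, as in quantum round elimination~\cite{KNTZ07} and the quantum alternating extraction of~\cite{BJK21}. Each link consumes entropy, so this gives only Theorem~\ref{thm:few}.

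\paragraph{A search problem.} For Theorem~\ref{thm:many}, the key specifies a hash function $G$. We call a seed $s$ \emph{marked} if
\[ \Ext(X,s)\oplus\Ext(Y,s)=G(s), \]
and we extract from $X$ with the marked seeds. Only a few of the quasi-polynomially many seeds are marked, and the adversary knows almost nothing about the values at a typical seed.

The difficulty is that a given seed is marked with probability far below the error of $\Ext$. Conditioning on such an event could destroy the guarantee. But this event changes only the joint law of $\Ext(X,s)$ and $\Ext(Y,s)$, and leaves each marginal almost intact. The cut-and-paste argument of Jain, Radhakrishnan and Sen~\cite{JRS03} has an error that depends only on the marginals and grows linearly in $r$. So the entropy cost is only polylogarithmic in $r$.

\subsection{Open Problems and Future Work}

Our proofs use the entropy bound after every visit. They do not cover the models of \cite{ABJO21,SFR25}, which constrain only a single state. We also do not know how to compute an extractor for polylogarithmic entropy and $\mathrm{poly}(n)$ visits in polynomial time. Finally, Theorem~\ref{thm:few} needs superpolynomial time for negligible error, a limitation inherited from \cite{CZ19}. It would be interesting to protect the recent low-error extractors of \cite{DG27,Li26} against interactive leakage.

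\subsection*{Organization}
Section~\ref{sec:prelim} lists the tools and Section~\ref{sec:model} defines the model. Section~\ref{sec:red} reduces extraction to hiding functions, which Section~\ref{sec:hide} constructs. Section~\ref{sec:app} gives the applications.

\section{Preliminary}\label{sec:prelim}

All Hilbert spaces are finite-dimensional, and $\U$ is the uniform state on a classical register. Our theorems are vacuous when the required entropy exceeds $n$. We therefore assume that it does not, so that all lengths it must cover are at most $n$.

\subsection{Quantum Information}

We write $\td{\rho-\sigma}=\frac12\|\rho-\sigma\|_1$. For classical $X$, we have $\Hmin(X|E)=-\log\pg(X|E)$, where $\pg$ is the best probability of guessing $X$ by measuring $E$. The \emph{Bures distance} is $D(\rho,\sigma)=\sqrt{2-2F(\rho,\sigma)}$, where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. It is a metric, it does not increase under channels, and
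\begin{equation}\label{eq:fvdg}
\td{\rho-\sigma}\le D(\rho,\sigma)\le\sqrt{2\td{\rho-\sigma}}.
\end{equation}
By Uhlmann's theorem, for unit vectors $\psi,\phi$ on $AR$ there is a unitary $U$ on $A$ with $\|\psi-U\phi\|=D(\psi_R,\phi_R)$.

\begin{lemma}\label{lem:avg}
Let $\omega=\sum_zp_z\ket z\langle z|\otimes\rho_z$ and $\rho=\sum_zp_z\rho_z$. For every state $\sigma$,
\[ \Big(\sum_zp_zD(\rho_z,\rho)^2\Big)^{1/2}\le3D(\omega,\U\otimes\sigma). \]
\end{lemma}
\begin{proof}
Let $F=F(\omega,\U\otimes\sigma)$. Cauchy--Schwarz gives $F^2\le\sum_zp_zF(\rho_z,\sigma)^2\le\sum_zp_zF(\rho_z,\sigma)$. Hence $\sum_zp_zD(\rho_z,\sigma)^2\le2(1-F^2)\le2D(\omega,\U\otimes\sigma)^2$. Also $D(\rho,\sigma)\le D(\omega,\U\otimes\sigma)$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Extractors and Resilient Functions}

Only the first of the following results concerns quantum side information.

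\begin{theorem}[{\cite[Corollary 5.4]{DPVR12}}]\label{thm:tre}
For $\ell\le n$ and $0<\eps_0\le1/2$, there is a polynomial-time function $\Ext:\zo^n\times\zo^d\to\zo^\ell$ with $d=O(\log^3(n/\eps_0))$ and the following property. If $\Hmin(X|E)\ge k_0:=\ell+4\log(1/\eps_0)+O(1)$ and $S$ is an independent uniform seed, then $\td{\rho_{\Ext(X,S)SE}-\U\otimes\rho_{SE}}\le\eps_0$.
\end{theorem}

Seeds can be padded, so we may fix $d\ge\log(1/\eps_0)$ before choosing $\ell$. For a tuple $S=(s_1,\dots,s_h)$ of seeds, we write $\Ext(x,S)=(\Ext(x,s_1),\dots,\Ext(x,s_h))$.

\begin{theorem}[\cite{CGL16}]\label{thm:nm}
For all $t,\ell$ and $0<\eps_1\le1/2$, there are $k_1,d_1\le(t\ell\log(n/\eps_1))^{O(1)}$ and a polynomial-time function $\nm:\zo^n\times\zo^{d_1}\to\zo^\ell$ with the following property. Let $\Hmin(X)\ge k_1$, let $c$ be an independent uniform seed, and let $g_1,\dots,g_t$ be maps on seeds without fixed points. Then $\nm(X,c)$ is $\eps_1$-close to uniform given $c$ and all the $\nm(X,g_i(c))$.
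\end{theorem}

\begin{theorem}[\cite{GUV09}, in sampler form]\label{thm:samp}
There is a constant $\delta>0$ such that the following holds for every sufficiently large power of two $M\ge n^{1/\delta}$ and every $d_1>\log M$. There is a $\mathrm{poly}(M,d_1)$-time map from $y\in\zo^n$ to distinct strings $c_1(y),\dots,c_M(y)\in\zo^{d_1}$. For every set $\mathcal B$ of density at most $M^{-\delta}$, at most $2^{O(d_1)}$ strings $y$ have more than $2M^{1-\delta}$ of the $c_j(y)$ in $\mathcal B$.
\end{theorem}

As in \cite{CZ19}, one takes $c_j(y)=(j,\Gamma(y,j))$ for a strong extractor $\Gamma$ with error $M^{-\delta}$.

\begin{theorem}[\cite{CZ19}]\label{thm:res}
For every constant $\delta>0$ there is $\delta'>0$ such that the following holds for large $M$. There is a polynomial-time monotone function $\Res:\zo^M\to\zo$ with a circuit of depth $4$ and size $\mathrm{poly}(M)$. For every set of at most $2M^{1-\delta}$ coordinates and each $v\in\zo$, a uniform assignment to the other coordinates forces $\Res=v$ with probability at least $1/2-M^{-\delta'}$.
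\end{theorem}

\begin{theorem}[\cite{Bra10,AGM03}]\label{thm:ac0}
For all $s$ and $\beta>0$ there is $t=\log^{O(1)}(s/\beta)$ with the following property. Consider a circuit of depth $5$ and size $s$ on $N$ bits, and a distribution whose $t$-bit marginals are all $\xi$-close to uniform. The acceptance probabilities under this distribution and the uniform one differ by at most $\beta+O(N^t\xi)$.
\end{theorem}

\section{Adversarial Model with Several Rounds}\label{sec:model}

There are two boxes $A=XA'$ and $B=YB'$, and an adversary's register $E$. For independent sources with distributions $p$ and $q$, the initial state is
\[ \psi_0=\Big(\sum_x\sqrt{p(x)}\ket x\Big)\otimes\Big(\sum_y\sqrt{q(y)}\ket y\Big)\otimes\ket\phi_{A'B'E}, \]
where $\phi$ is arbitrary. A \emph{visit to $A$} is a unitary $\sum_x\ket x\langle x|\otimes T_x$, where each $T_x$ acts on $A'E$. A visit to $B$ is defined in the same way. A \emph{process} is a sequence of $r$ visits in any order, and $\psi_i$ is the state after the $i$th visit. The dimensions of $A'$, $B'$ and $E$ are unrestricted.

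\begin{definition}
A process has \emph{entropy $k$} if, for all $0\le i\le r$,
\[ \Hmin(X|BE)_{\psi_i}\ge k\qquad\text{and}\qquad\Hmin(Y|AE)_{\psi_i}\ge k. \]
In each inequality, only the source being guessed is measured.
\end{definition}

A visit to $B$ does not change $\Hmin(X|BE)$. So, as in \cite{CLW14}, the entropy of a source is measured right after it leaks. Keeping the other source in superposition is the convention of \cite{ABJO21,BJK21}.

At the end we measure $X$ and $Y$, which are still independent with laws $p$ and $q$. The \emph{view} is $V=YB'E$.

\begin{definition}
A function $\QExt:\zo^n\times\zo^n\to\zo^m$ is a \emph{$Y$-strong extractor with error $\eps$ against $r$ visits at entropy $k$} if every $r$-visit process of entropy $k$ satisfies
$\td{\rho_{\QExt(X,Y)V}-\U\otimes\rho_V}\le\eps$.
\end{definition}

\subsection*{Conditioning on rectangles}

For a rectangle $\Omega=\Omega_1\times\Omega_2$ of inputs, let $\psi_i^\Omega$ be the normalized projection of $\psi_i$ onto $(X,Y)\in\Omega$. Visits commute with this projection. Thus the $\psi_i^\Omega$ are the states of the same process run on the conditioned sources, which are again independent. We write $\rho^\Omega_{i,R}$ for the marginal of $\psi_i^\Omega$ on a register $R$. We have
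\begin{equation}\label{eq:cond}
\Pr[\Omega]\cdot\pg(X|BE)_{\psi_i^\Omega}\le\pg(X|BE)_{\psi_i},
\end{equation}
because a guesser can test whether $Y\in\Omega_2$ and then use the best strategy for $\psi_i^\Omega$. The same holds for $Y$.

\begin{lemma}\label{lem:ext}
Let $\Ext$ be as in Theorem~\ref{thm:tre}, and let $S$ be a uniform tuple of $h$ seeds. Partition the inputs into at most $2^L$ rectangles, and let $\tau$ be the one containing $(X,Y)$. Suppose that the process has entropy
\[ k\ge L+(h+1)\ell+5\log(1/\eps_0)+O(1). \]
Then for each $i$, on average over $\tau$ and $S$, the string $\Ext(X,S)$ is $2h\eps_0$-close to uniform given $BE$ in $\psi_i^\tau$. The same holds for $\Ext(Y,S)$ given $AE$.
\end{lemma}
\begin{proof}
On any source, the error of $\Ext$ is at most $\eps_0+2^{k_0}\pg$. By \eqref{eq:cond}, the average of $\pg$ over $\tau$ is at most $2^{L-k}$. Revealing earlier seeds and their outputs multiplies it by at most $2^{h\ell}$. A hybrid argument over the $h$ outputs gives error at most $h(\eps_0+2^{k_0+h\ell+L-k})\le2h\eps_0$.
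\end{proof}

\subsection*{Special cases: the GE model and bounded leakage}

A GE adversary with a pure initial state makes two visits, which act on disjoint parts of $E$. These visits commute, so our entropy is the smaller of its two GE entropies.

The next case is the multi-round form of the bounded storage model of \cite{KK12}. In each visit the adversary processes its register and hands any part of it to a box. The box applies a controlled unitary, returns some qubits and keeps the rest. The order of the visits and the sizes of the replies form a fixed \emph{schedule}. Padding with blank qubits makes this a process in our sense.

\begin{proposition}\label{prop:bs}
If the boxes return $b_1$ and $b_2$ qubits in total, then the process has entropy $\min\{\Hmin(X)-2b_1,\ \Hmin(Y)-2b_2\}$.
\end{proposition}
\begin{proof}
Operations on $BE$, and the removal of registers from $E$, cannot decrease $\Hmin(X|BE)$. For a register $Q$ of $b$ qubits, every state satisfies $\rho_{RQ}\le2^b\rho_R\otimes I_Q$. Hence receiving $Q$ multiplies the guessing probability by at most $2^{2b}$. The argument for $Y$ is the same.
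\end{proof}

\section{From Hiding Functions to Extractors}\label{sec:red}

A hiding function turns keys that are marginally uniform into outputs that are secret. We allow it to require that the keys be independent of a short probe of $X$. We assume nothing about the secrecy of the keys.

\begin{definition}\label{def:hide}
A function $\Hide:\zo^n\times\zo^n\times\zo^\ell\to\zo^m$ is \emph{$(t,r,\gamma)$-hiding at cost $\Lambda\ge\ell$} if there is a function $w$ with at most $\Lambda$ output bits for which the following holds.

Take any $r$-visit process of entropy $\Lambda$, and let $W=(S,w(X,S))$ for an independent uniform string $S$. Let $K=(K_1,\dots,K_t)$ be any function of $X$ that is $2^{-\Lambda}$-close to uniform given $W$. Then the strings $Z_j=\Hide(X,Y,K_j)$ satisfy
\[ \td{\rho_{Z_1\cdots Z_tV}-\U\otimes\rho_V}\le\gamma. \]
\end{definition}

\begin{theorem}\label{thm:red}
For all $n,m,\eps$ there are $M=\mathrm{poly}(n/\eps)$ and $t,\log(1/\gamma)\le(m\log(n/\eps))^{O(1)}$ such that the following holds. Any $(t,r,\gamma)$-hiding function of cost $\Lambda$ gives a $Y$-strong extractor with $m$ output bits and error $\eps$ against $r$ visits at entropy $(\Lambda m\log(n/\eps))^{O(1)}$. The extractor makes $M$ calls to $\Hide$ and takes additional time $\mathrm{poly}(n/\eps)$.
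\end{theorem}

\paragraph{Construction of $\QExt(x,y)$.}
\begin{enumerate}
\item For $j\in[M]$, compute the key $K_j=\nm(x,c_j(y))$.
\item For $j\in[M]$, compute the row $Z_j=\Hide(x,y,K_j)\in\zo^m$.
\item Apply $\Res$ to each of the $m$ columns of the resulting matrix, and output the $m$ bits.
\end{enumerate}

\begin{proof}
Choose $M=\mathrm{poly}(n/\eps)$ as in Theorems~\ref{thm:samp} and~\ref{thm:res}, with $2mM^{-\delta'}\le\eps/4$. Let $\beta=2^{-m}\eps/4$, and take $t$ from Theorem~\ref{thm:ac0} for circuits of size $m\cdot\mathrm{poly}(M)$. We may assume $t\le n\le M-2M^{1-\delta}$. Let $\gamma$ be a sufficiently small constant multiple of $\eps2^{-m}(mM^2)^{-t}$. Take $\nm$ from Theorem~\ref{thm:nm} with $\sqrt{2\eps_1}=\min\{2^{-\Lambda}/t,M^{-\delta}\}$, padding its seed so that $d_1>\log M$. Each lower bound on $k$ used below is at most $(\Lambda m\log(n/\eps))^{O(1)}$.

\emph{Step 1: good keys are jointly uniform.} This step is classical and follows \cite{CZ19}. Except with probability $\eps_1$, fixing $W$ leaves $X$ with min-entropy at least $k-\Lambda-\log(1/\eps_1)\ge k_1$. So $\nm$ has error at most $2\eps_1$ given $W$.

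Call a seed $c$ \emph{bad} if there are seeds $c'_1,\dots,c'_t\ne c$ such that $\nm(X,c)$ is more than $\sqrt{2\eps_1}$-far from uniform given $W$ and all the $\nm(X,c'_i)$. Using these witnesses as the maps $g_i$ shows that the bad seeds have density at most $\sqrt{2\eps_1}\le M^{-\delta}$. By a hybrid argument, the outputs at any $t$ distinct good seeds are jointly $2^{-\Lambda}$-close to uniform given $W$.

Let $\mathcal G(y)$ be the set of $j$ for which $c_j(y)$ is good. By Theorem~\ref{thm:samp},
\begin{equation}\label{eq:most}
|\mathcal G(Y)|\ge M-2M^{1-\delta}
\end{equation}
except with probability $2^{O(d_1)-k}\le\eps/4$.

\emph{Step 2: good rows are jointly secret.} For a set $T$ of $t$ rows, let $e_T(y)$ be the distance of $Z_T$ from uniform given $V$, conditioned on $Y=y$.

Fix a value of $(c_j(Y))_{j\in T}$ that consists of good seeds and has probability at least $\gamma2^{-td_1}$. By \eqref{eq:cond}, the conditioned process has entropy $k-td_1-\log(1/\gamma)\ge\Lambda$. The law of $X$ is unchanged, and $K_T$ is now a function of $X$ as in Definition~\ref{def:hide}. Since $V$ contains $Y$, the conditional expectation of $e_T(Y)$ is at most $\gamma$. The values of smaller probability have total mass at most $\gamma$. Therefore
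\[ e(y):=\sum_{T\subseteq\mathcal G(y),\,|T|=t}e_T(y)\qquad\text{satisfies}\qquad\E e(Y)\le2M^t\gamma. \]

\emph{Step 3: combining the rows.} Condition on a value $y$ satisfying \eqref{eq:most}. For $z\in\zo^m$, let $L_z$ be the event that the good rows force the output to be $z$. Since $\Res$ is monotone, a column forces $1$ exactly when it gives $1$ with all bad entries set to $0$, and similarly for $0$. Thus $L_z$ has a circuit of depth $5$ and size $m\cdot\mathrm{poly}(M)$ in the good rows. For uniform rows its probability is at least $2^{-m}(1-2mM^{-\delta'})$.

Let $O$ be an outcome of any measurement on $V$. Conditioned on $O$, any $t$ bits of the good rows are $(e(y)/\Pr[O])$-close to uniform. Theorem~\ref{thm:ac0} gives
\[ \Pr[\QExt=z,\ O]\ \ge\ \Pr[L_z,\ O]\ \ge\ 2^{-m}(1-2mM^{-\delta'})\Pr[O]-\beta-O\big((mM)^te(y)\big). \]
The distance of the output from uniform given $V$ equals
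\[ \sum_z\max_O\big(2^{-m}\Pr[O]-\Pr[\QExt=z,\ O]\big), \]
where the measurement may depend on $z$. It is therefore at most $2mM^{-\delta'}+2^m\beta+O(2^m(mM)^te(y))$. On average over $y$, each of these terms is at most $\eps/4$. The failure of \eqref{eq:most} adds at most $\eps/4$.
\end{proof}

\section{Obtaining Hiding Functions}\label{sec:hide}

\subsection{With alternating extraction}

\begin{theorem}\label{thm:chain}
There is a polynomial-time $(t,r,\gamma)$-hiding function of cost $(trm\log(n/\gamma))^{O(1)}$.
\end{theorem}

\paragraph{Construction.} Let $\eps_0=\gamma^22^{-Cr}/t$. Take $\Ext$ from Theorem~\ref{thm:tre}, with seed and output both of length $\ell=m+O(\log^3(n/\eps_0))$. On input $(x,y,\kappa)$, set $R_0=\kappa$ and
\[ R_{j+1}=\begin{cases}\Ext(y,R_j)&\text{if $j$ is even,}\\ \Ext(x,R_j)&\text{if $j$ is odd.}\end{cases} \]
Output the first $m$ bits of $R_{2r}$. The probe $w$ is empty.

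\begin{proof}
We treat the $t$ chains together, so that $R_j$ is a tuple of $t$ seeds and $R_0=K$. Let $\tau_j=(R_0,\dots,R_{j-1})$. The values of $\tau_j$ partition the inputs into at most $2^{2rt\ell}$ rectangles. Given $\tau_j$, the string $R_j$ is a function of $X$ for even $j$ and of $Y$ for odd $j$. We say that the corresponding box \emph{holds} $R_j$, and we write $N_j$ for everything outside that box.

Put $\eps'=2t\eps_0$. Choose $\Lambda$ so that $2^{-\Lambda}\le\eps'$ and Lemma~\ref{lem:ext} applies to each $\tau_j$ with $h=t$. Let $u_j$ be the distance of $R_j$ from uniform given $\tau_j$, and let
\[ \Delta(i,j)^2=\E_{\tau_j,R_j}D\big(\rho^{\tau_j,R_j}_{i,N_j},\ \rho^{\tau_j}_{i,N_j}\big)^2. \]
Then $u_0\le\eps'$ and $\Delta(0,0)=0$. We claim the following.
\begin{enumerate}
\item[(a)] If visit $i+1$ is to the box that does not hold $R_j$, then $\Delta(i+1,j)=\Delta(i,j)$.
\item[(b)] We have $u_{j+1}\le u_j+\eps'$ and $\Delta(i,j+1)\le3\Delta(i,j)+3\sqrt{2(u_j+\eps')}$.
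\end{enumerate}
Claim (a) holds because that visit is a unitary on $N_j$.

For (b), suppose that $A$ holds $R=R_j$; the other case is symmetric. Write $\tau=\tau_j$. For each value of $(\tau,R)$, Uhlmann's theorem gives a unitary $U$ on $A$ with
\[ \|\psi_i^{\tau,R}-U\psi_i^\tau\|=D\big(\rho^{\tau,R}_{i,BE},\rho^\tau_{i,BE}\big). \]
In both vectors, measure $Y$, compute $\Ext(Y,R)$ with this fixed $R$, and discard $B$. Call the resulting states $\omega$ and $\tilde\omega$, respectively. The root mean square of $D(\omega,\tilde\omega)$ is at most $\Delta(i,j)$.

Let $v(\tau,R)=\td{\tilde\omega-\U\otimes\tilde\omega_{AE}}$. This quantity does not depend on $U$. It is the error of the fixed seed tuple $R$ in extracting from $Y$ against $AE$ in $\psi_i^\tau$. By Lemma~\ref{lem:ext}, its mean would be at most $\eps'$ if $R$ were uniform. Hence $\E v\le u_j+\eps'$.

Given $\tau$, the source $Y$ is independent of $R$. So the classical registers of $\omega$ and $\tilde\omega$ have the same law, and $u_{j+1}\le\E v$. By \eqref{eq:fvdg}, the root mean square of $D(\omega,\U\otimes\tilde\omega_{AE})$ is at most $\Delta(i,j)+\sqrt{2\E v}$. The conditional states of $\omega$ are the $\rho^{\tau,R,R_{j+1}}_{i,AE}$, so Lemma~\ref{lem:avg} proves (b).

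Now start from $(i,j)=(0,0)$. Whenever the next visit is to the box holding $R_j$, increase $j$ using (b). Then pass that visit using (a). This reaches $i=r$ with $j\le r$, and further applications of (b) reach $j=2r$. We obtain
\[ u_{2r}\le(2r+1)\eps',\qquad\Delta(r,2r)\le3^{2r+1}\sqrt{2(2r+1)\eps'}. \]
Box $A$ holds $R_{2r}$. By \eqref{eq:fvdg}, this string is within $u_{2r}+\Delta(r,2r)\le\gamma$ of uniform given $\tau_{2r}$ and $BE$. Measuring $Y$ and discarding $\tau_{2r}$ completes the proof.
\end{proof}

\subsection{With a search problem}

\begin{theorem}\label{thm:search}
There is a $(t,r,\gamma)$-hiding function of cost $\Lambda=(tm\log(nr/\gamma))^{O(1)}$, computable in time $2^\Lambda$.
\end{theorem}

We first prove the version of the cut-and-paste argument \cite{JRS03,NT17} that we need. It holds for each pair $(a,b)$, however unlikely, and its error is a function of $a$ plus a function of $b$.

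\begin{lemma}[Cut and paste]\label{lem:cut}
Consider an $r$-visit process. Let $a$ be a possible value of a function of $X$, and $b$ a possible value of a function of $Y$. Put
\[ \delta_i(a)=D(\rho^a_{i,BE},\rho_{i,BE}),\qquad\delta'_i(b)=D(\rho^b_{i,AE},\rho_{i,AE}). \]
Then $\td{\rho^{a,b}_{r,BE}-\rho^b_{r,BE}}\le3\sum_{i=0}^r\big(\delta_i(a)+\delta'_i(b)\big)$.
\end{lemma}
\begin{proof}
Choose unitaries $U_i$ on $A$ and $U'_i$ on $B$ such that
\[ \|\psi_i^a-U_i\psi_i\|=\delta_i(a),\qquad\|\psi_i^b-U'_i\psi_i\|=\delta'_i(b). \]
We can take $U_0$ and $U'_0$ to act on $X$ and $Y$ alone, so that $\psi_0^{a,b}=U_0U'_0\psi_0$. Let $e_i=\|\psi_i^{a,b}-U_iU'_i\psi_i\|$.

Suppose that visit $i+1$ is a unitary $T$ on $AE$. It commutes with $U'_i$ and leaves $\delta'_i(b)$ unchanged, so we can take $U'_{i+1}=U'_i$. Then
\[ \psi^{a,b}_{i+1}=T\psi_i^{a,b}\ \approx\ U'_iTU_i\psi_i\ \approx\ U'_iT\psi_i^a=U'_i\psi^a_{i+1}\ \approx\ U'_{i+1}U_{i+1}\psi_{i+1}. \]
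The three errors are $e_i$, $\delta_i(a)$ and $\delta_{i+1}(a)$. Visits to $B$ are symmetric. Hence $e_r\le2\sum_i(\delta_i(a)+\delta'_i(b))$.

It follows that $\psi_r^{a,b}$ is within $e_r+\delta'_r(b)$ of $U_r\psi_r^b$. The marginal of the latter on $BE$ is $\rho^b_{r,BE}$.
\end{proof}

\paragraph{Construction.} Let $\theta=2^{-tm}\gamma$, and let $\lambda$ be the least power of two with $\lambda\ge\ln(8/\theta)$. Put
\[ u=6t\lambda,\qquad\eps_0=\Big(\frac{\theta e^{-2t\lambda}}{Cru}\Big)^2. \]
Let $d$ be the seed length of Theorem~\ref{thm:tre} for error $\eps_0$, and put $f=d-\log\lambda$. Take $\Ext$ with $f+m$ output bits. Write $\Ext'$ for its first $f$ bits and $\Ext''$ for the rest.

A key $\kappa\in\zo^{ud}$ describes a polynomial of degree less than $u$ over $\mathbb F_{2^d}$. Let $G_\kappa(s)$ be the first $f$ bits of its value at $s$. Call $s$ \emph{marked for $\kappa$} if
\[ \Ext'(x,s)\oplus\Ext'(y,s)=G_\kappa(s), \]
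and define
\[ \Hide(x,y,\kappa)=\bigoplus_{s\text{ marked for }\kappa}\Ext''(x,s). \]
The probe is $w(x,S)=\Ext(x,S)$, for a tuple $S$ of $u$ seeds.

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Take $\Lambda=Ctu(d+m)$. It bounds the lengths of the key and the probe, and $2^{-\Lambda}\le\eps_02^{-ud}$. It is also large enough for Lemma~\ref{lem:ext} with $h\le u$ and the partition by the value of $K$. Since $\log(1/\eps_0)=O(t\lambda+\log r)$, the cost is as claimed. Enumerating all seeds takes time at most $2^\Lambda$.

Let $\rho^{XY}$ be the state of the view given the inputs, so that $\rho_V=\E\rho^{XY}$. By Fourier inversion,
\[ \td{\rho_{Z_1\cdots Z_tV}-\U\otimes\rho_V}\le\sum_{\alpha\ne0}\Big\|\E\big[(-1)^{\sum_j\langle\alpha_j,Z_j\rangle}\rho^{XY}\big]\Big\|_1, \]
where $\alpha=(\alpha_1,\dots,\alpha_t)\in(\zo^m)^t$. It suffices to bound each term by $\theta$.

Fix $\alpha\ne0$ and let $J=\{j:\alpha_j\ne0\}$. Call a pair $(j,s)\in J\times\zo^d$ \emph{active} if $s$ is marked for $K_j$ and $\langle\alpha_j,\Ext''(X,s)\rangle=1$. The sign in the display is $(-1)^N$, where $N$ is the number of active pairs. Put $\mu=|J|\lambda/2$. We will show that, jointly with the view, $N$ has nearly the moments of an independent Poisson variable of mean $\mu$. Precisely,
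\begin{equation}\label{eq:mom}
\Big\|\E\Big[\binom Nh\rho^{XY}\Big]-\frac{\mu^h}{h!}\rho_V\Big\|_1\le\frac{(2\mu)^h}{h!}\,\zeta\qquad(0\le h\le u),
\end{equation}
where $\zeta=O(ru\sqrt{\eps_0})$.

\emph{Step 1: one sequence of pairs.} Fix $j_1,\dots,j_h\in J$ and $S=(s_1,\dots,s_h)$. Call $S$ \emph{valid} if the pairs $(j_l,s_l)$ are distinct. Write
\[ a=(a',a'')=(\Ext'(X,S),\Ext''(X,S)),\qquad b=\Ext'(Y,S). \]
Consider three laws for the triple $(\kappa,a,b)$, where $\kappa$ is the value of $K$. Let $P$ be the true law. Let $P_1$ keep the true law of $(a,b)$ and make $\kappa$ uniform and independent of it. Let $P_2$ be the uniform law. Put $\eta_1=\td{P-P_1}$ and $\eta_2=\td{P_1-P_2}$. The string $b$ is independent of $(\kappa,a)$. So the hypothesis on the keys and Lemma~\ref{lem:ext} give
\begin{equation}\label{eq:eta}
\E_S\eta_1\le\eps_02^{-ud},\qquad\E_S\eta_2\le4u\eps_0.
\end{equation}

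Let $\rho^{\kappa ab}$ and $\rho^{\kappa b}$ be the states of the view given the indicated values. Apply Lemma~\ref{lem:cut} to the process conditioned on $K=\kappa$, and then measure $Y$. This gives
\begin{equation}\label{eq:split}
\td{\rho^{\kappa ab}-\rho^{\kappa b}}\le g(\kappa,a)+g'(\kappa,b),
\end{equation}
where $g=\min\{1,3\sum_i\delta_i(a)\}$ and $g'=\min\{1,3\sum_i\delta'_i(b)\}$. On pairs of probability zero we set $g$ or $g'$ to $1$, and we choose any undefined states arbitrarily. Then \eqref{eq:split} holds for all triples. Lemma~\ref{lem:ext}, inequality \eqref{eq:fvdg} and Lemma~\ref{lem:avg} bound the mean of each $\delta_i$ and $\delta'_i$ by $O(\sqrt{u\eps_0})$. Hence
\begin{equation}\label{eq:g}
\E_S\E_P[g+g']=O(r\sqrt{u\eps_0}).
\end{equation}

\emph{Step 2: conditioning on the marks.} Let $S$ be valid, and define
\[ \omega=2^{fh}\cdot\mathbf 1\big[a'\oplus b=(G_{\kappa_{j_l}}(s_l))_{l\le h}\big],\qquad I=\prod_{l\le h}\mathbf 1\big[\langle\alpha_{j_l},a''_l\rangle=1\big]. \]
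The indicator that all $h$ pairs are active is $2^{-fh}\omega I$.

Averaging $\omega$ uniformly over any one of $\kappa$, $a'$ and $b$, with the other two fixed, gives exactly $1$. For $\kappa$ this holds because the values of $G$ at $h\le u$ distinct pairs are independent and uniform. We use all three averages.

The average over $\kappa$ shows that $\|\omega P_1-\omega P_2\|_1=2\eta_2$. So the extractor error is not multiplied by the large factor $2^{fh}$, and
\[ \Big\|\E_P[\omega I\rho^{\kappa ab}]-\E_{P_2}[\omega I\rho^{\kappa ab}]\Big\|_1\le2^{fh+1}\eta_1+2\eta_2. \]
The averages over $b$ and $a'$ show that $(\kappa,a)$ and $(\kappa,b)$ are each uniform under the probability measure $\omega P_2$. By \eqref{eq:split},
\[ \Big\|\E_{P_2}[\omega I\rho^{\kappa ab}]-\E_{P_2}[\omega I\rho^{\kappa b}]\Big\|_1\le2\E_{P_2}[g+g']\le2\E_P[g+g']+4(\eta_1+\eta_2). \]
Finally, averaging over $a'$ and then $a''$ gives $\E_{P_2}[\omega I\rho^{\kappa b}]=2^{-h}\E_{P_2}\rho^{\kappa b}$. This is within $2(\eta_1+\eta_2)$ of $2^{-h}\E_P\rho^{\kappa b}=2^{-h}\rho_V$. Altogether,
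\begin{equation}\label{eq:one}
\Big\|\E_P[\omega I\rho^{\kappa ab}]-2^{-h}\rho_V\Big\|_1=O\Big(2^{ud}\eta_1+\eta_2+\E_P[g+g']\Big).
\end{equation}

\emph{Step 3: summing over sequences.} The number $h!\binom Nh$ counts sequences of $h$ distinct active pairs. There are $(|J|2^d)^h$ sequences of pairs, and $(|J|2^d)^h2^{-fh}=(2\mu)^h$. Thus
\[ h!\,\E\Big[\binom Nh\rho^{XY}\Big]=(2\mu)^h\E_{j_1,\dots,j_h,S}\Big[\mathbf 1[S\text{ is valid}]\cdot\E_P[\omega I\rho^{\kappa ab}]\Big]. \]
The fraction of invalid $S$ is at most $u^22^{-d}\le u^2\eps_0$. Averaging \eqref{eq:one} and using \eqref{eq:eta} and \eqref{eq:g} proves \eqref{eq:mom}. For large $C$, our choice of $\eps_0$ gives $\zeta\le\theta e^{-2t\lambda}/2$.

\emph{Step 4: from moments to parity.} Taylor's theorem for $z\mapsto(1+z)^N$ on $[-2,0]$ gives
\[ \Big|(-1)^N-\sum_{h<u}(-2)^h\binom Nh\Big|\le2^u\binom Nu. \]
We apply \eqref{eq:mom} to each term of the sum, and take its trace to bound the remainder. This yields
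\begin{align*}
\big\|\E[(-1)^N\rho^{XY}]\big\|_1
&\le\Big|\sum_{h<u}\frac{(-2\mu)^h}{h!}\Big|+\frac{(2\mu)^u}{u!}+\zeta e^{4\mu}\\
&\le e^{-2\mu}+2\,\frac{(2\mu)^u}{u!}+\zeta e^{4\mu}.
\end{align*}
Since $\lambda\le2\mu\le t\lambda$, we have $e^{-2\mu}\le\theta/8$ and $(2\mu)^u/u!\le(e/6)^u\le\theta/8$. The last term is at most $\theta/2$. The total is less than $\theta$, as required.
\end{proof}

\subsection*{Instantiations}

Theorem~\ref{thm:few} follows from Theorems~\ref{thm:red} and~\ref{thm:chain}. Theorem~\ref{thm:many} follows from Theorems~\ref{thm:red} and~\ref{thm:search}. In the second case the running time is $\mathrm{poly}(n/\eps)\cdot2^\Lambda$, which is at most $2^k$ for large $C$.

\section{Applications}\label{sec:app}

\begin{corollary}[Long output]
From every $r$-visit process of entropy $k$, one can extract $k-O(\log(1/\eps))$ bits that are $\eps$-close to uniform given $E$,
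\begin{itemize}
\item in time $\mathrm{poly}(n/\eps)$, if $k\ge(r\log(n/\eps))^{O(1)}$;
\item in time quasi-polynomial in $nr/\eps$, if $k\ge\log^{O(1)}(nr/\eps)$.
\end{itemize}
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:few} or~\ref{thm:many} to obtain a string $Z$ of $O(\log^3(n/\eps))$ bits that is $\eps/2$-close to uniform given $YE$. Since $\Hmin(Y|E)\ge k$, we can output $\Ext(Y,Z)$, with $\Ext$ from Theorem~\ref{thm:tre} for error $\eps/2$.
\end{proof}

The next statement assumes only the initial min-entropies and a count of the leaked qubits.

\begin{corollary}[Bounded leakage]\label{cor:bs}
For $k=(m\log(n/\eps))^{O(1)}$ there is a function $\QExt:\zo^n\times\zo^n\to\zo^m$, computable in time $2^k$, with the following property. Suppose that the boxes return $b_1$ and $b_2$ qubits in total, over a fixed schedule of any length, and that
\[ \Hmin(X)\ge2b_1+k,\qquad\Hmin(Y)\ge2b_2+k. \]
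Then $\QExt(X,Y)$ is $\eps$-close to uniform given the view.
\end{corollary}
\begin{proof}
A visit that returns nothing can be postponed and merged with the next visit to the same box. So we may assume that there are at most $b_1+b_2+2\le n+2$ visits. Apply Proposition~\ref{prop:bs} and Theorem~\ref{thm:many}.
\end{proof}

This is optimal up to the additive term $k$. By superdense coding, $b$ qubits suffice to reveal a source that is uniform on a set of size $2^{2b}$.

Because our extractors are $Y$-strong, they also give one-message privacy amplification. Two parties share $X$, and one of them publishes a local weak source $Y$ after the leakage has ended. Both then output $\QExt(X,Y)$.

\begin{corollary}[Communication in each direction]
There are functions $F_n:\zo^n\times\zo^n\to\zo$, computable in time $2^{\mathrm{polylog}(n)}$, with the following property. Consider any quantum protocol with prior entanglement and a fixed schedule, in which Alice and Bob each send at most $n/2-\log^{O(1)}n$ qubits. On uniform inputs, Bob outputs $F_n(X,Y)$ with probability at most $1/2+n^{-\log n}$.
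\end{corollary}
\begin{proof}
Let Alice and Bob be the boxes, and let $E$ carry their messages. Bob's output is a measurement of the view. Apply Corollary~\ref{cor:bs} with $m=1$ and $\eps=n^{-\log n}$.
\end{proof}

This bound is tight up to the polylogarithmic term, since Alice can send her whole input in $\lceil n/2\rceil$ qubits.

\end{document}
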